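# Sharp limits of consistency and asymptotic normality in Cox proportional hazards model with measurement errors and unbounded parameter set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simultaneous estimator in the Cox model with measurement errors on the unbounded parameter set of Kukush and Chernova (2017). The true baseline hazard rate $\lambda_0$ may depend on the sample size $n$. We assume that its Lipschitz constant stays a fixed distance below the one used in estimation, that the censor has an atom at the end of follow-up, and that the expected number of failures $k_n$ tends to infinity. Put $d_n=\int\min\{n\lambda_0,(n/\lambda_0)^{1/3}\}\,dt$. For bounded covariates, one of which is nonnegative, the estimator of the regression parameter is consistent if and only if $d_n=o(k_n)$. Under a further nondegeneracy condition, its usual normal approximation holds if and only if $d_n=o(\sqrt{k_n})$ and $\max\lambda_0=o(n^{1/4})$. For constant hazard rates this is the window $n^{-1/5}\ll\lambda_0\ll n^{1/4}$, and consistency is lost at $n^{-1/2}$. The failure at small hazard rates is not caused by a lack of information.

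## 1. Introduction

In the model of Cox (1972), a lifetime $T$ has hazard rate $\lambda_0(t)\exp(\beta_0^TX)$ given a covariate $X\in\mathbb R^m$. The lifetime is censored by $C\in[0,\tau]$, and the covariate is measured with an additive error $U$. The data are $n$ independent copies of
$$Y=\min\{T,C\},\qquad \Delta=I(T\le C),\qquad W=X+U.$$
Here $(T,X)$, $C$ and $U$ are independent, and $M_U(\beta)=\mathsf Ee^{\beta^TU}$ is known. With $r(w,\beta)=e^{\beta^Tw}/M_U(\beta)$, the corrected log-likelihood of Augustin (2004) is
$$Q_n(\lambda,\beta)=\frac1n\sum_{i=1}^n\Big[\Delta_i\big(\log\lambda(Y_i)+\beta^TW_i\big)-r(W_i,\beta)\int_0^{Y_i}\lambda(t)\,dt\Big].\tag{1}$$

Kukush et al. (2011) maximize (1) over Lipschitz functions $\lambda$ that are bounded and separated from zero, and prove consistency. Chimisov and Kukush (2014) prove asymptotic normality. Kukush and Chernova (2017) remove both bounds from the parameter set, and Chernova and Kukush (2018) derive confidence regions. Other estimators are given in Kong and Gu (1999), who correct the partial likelihood, and in Martin-Magniette and Taupin (2009), who take a parametric baseline.

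In the four papers on the simultaneous estimator, the true $\lambda_0$ is fixed and positive. They do not say how much of the enlarged parameter set the limit theorems cover. We determine this for the estimator $\hat\beta$ of $\beta_0$. Let $\lambda_0$ depend on $n$, let $k_n$ be the expected number of observed failures, and put
$$d_n=\int_0^\tau\min\big\{n\lambda_0(t),\,(n/\lambda_0(t))^{1/3}\big\}\,dt.\tag{2}$$
Informally, $d_n$ is the number of degrees of freedom spent on fitting $\lambda_0$. We show that it produces a bias of order $d_n/k_n$.

Under the assumptions listed in the abstract and stated precisely in Corollary 7, a constant hazard rate $\lambda_0\equiv\rho$ gives the following picture.

| Range of $\rho$ | Behavior of $\hat\beta$ |
|---|---|
| $n^{-1}\ll\rho\lesssim n^{-1/2}$ | inconsistent |
| $n^{-1/2}\ll\rho\ll n^{-1/5}$ | error of exact order $(n\rho^2)^{-2/3}$, larger than $k_n^{-1/2}$ |
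| $n^{-1/5}\ll\rho\ll n^{1/4}$ | the usual normal approximation holds |
| $\rho\gtrsim n^{1/4}$ | $\sqrt n$-consistent, but that approximation fails |

The criteria cover hazard rates of any shape, including those with zeros. They concern exact maximizers of (1) and convergence in probability.

Bias caused by many nuisance parameters goes back to Neyman and Scott (1948); for critical dimensions of profile estimators see Andresen and Spokoiny (2014). Wang (2020) shows for logistic regression with rare events that the number of events governs the rate. Our expansion uses the standard least favorable direction, as in Murphy and van der Vaart (1997). Comparing the estimator with a mixture of itself and the truth is a device from Pfanzagl (1988) and van de Geer (2000). The main new step is a lower bound for the gap between the observed and fitted numbers of failures.

Section 2 treats bounded sequences of hazard rates. Section 3 treats growing ones and combines the two criteria. Section 4 contains concluding remarks.

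## 2. Estimation under a bounded hazard rate

The laws of $X,U,C$ and the vector $\beta_0$ are fixed, while $\lambda_0$ may depend on $n$. We assume the following.

- **(i)** $K_\lambda$ is the set of nonnegative functions on $[0,\tau]$ with Lipschitz constant $\operatorname{Lip}\lambda\le L$. The set $\Theta_\beta\subset\mathbb R^m$ is compact, and $\beta_0$ is an interior point of it.
- **(ii)** $\mathsf EU=0$, the matrix $\operatorname{Cov}X$ is positive definite, and $\mathsf Ee^{2D\|U\|}+\mathsf Ee^{2D\|X\|}<\infty$ for some $D>\max_{\Theta_\beta}\|\beta\|$.
- **(iii)** $\mathsf P(0<C\le\tau)=1$ and $\mathsf P(C=\tau)>0$.
- **(iv)** $\lambda_0\ge0$, $\operatorname{Lip}\lambda_0\le L-\epsilon$ for a fixed $\epsilon\in(0,L)$, and $k_n=n\mathsf P(\Delta=1)\to\infty$.

Compared with the normality theorem of Kukush and Chernova (2017), we add the atom in (iii) and drop the positivity of $\lambda_0$.

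**Definition 1.** The *corrected estimator* $(\hat\lambda,\hat\beta)$ is any measurable maximizer of $Q_n$ over $K_\lambda\times\Theta_\beta$.

The function $Q_n$ is upper semicontinuous and tends to $-\infty$ as $\lambda(0)\to\infty$. So a maximizer exists, and it can be chosen measurably (Pfanzagl, 1969). It is an admissible choice at both stages of the construction of Kukush and Chernova (2017).

Let $\Lambda_0(t)=\int_0^t\lambda_0$, and let $\nabla$ denote differentiation in $\beta$. Put
$$b(s,\beta)=\mathsf E\exp\big(\beta^TX-se^{\beta_0^TX}\big),\qquad z(s)=\nabla\log b(s,\beta_0),\qquad V(s)=\nabla^2\log b(s,\beta_0),$$
and write $z_n=z\circ\Lambda_0$, $V_n=V\circ\Lambda_0$. Define
$$S_n(t,\beta)=\frac1n\sum_iI(Y_i\ge t)\,r(W_i,\beta),\qquad S(t,\beta)=\mathsf ES_n(t,\beta)=\mathsf P(C\ge t)\,b(\Lambda_0(t),\beta),$$
and $S_0=S(\cdot,\beta_0)$. The measure $N=\sum_i\Delta_i\delta_{Y_i}$ has mean $d\mu=n\lambda_0S_0\,dt$, and we put $\tilde N=N-\mu$.

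For a bounded function $y:[0,\tau]\to\mathbb R^m$ let
$$\zeta^y=\Delta\,(W-y(Y))-\int_0^Y\big[\nabla r(W,\beta_0)-y(t)\,r(W,\beta_0)\big]\lambda_0(t)\,dt.$$
Finally, put $\zeta=\zeta^{z_n}$, $\Sigma_n=n\operatorname{Cov}\zeta$ and $M_n=\int V_n\,d\mu$.

**Definition 2.** An estimator $\beta_n$ *obeys the normal approximation* if
$$\Sigma_n^{-1/2}M_n(\beta_n-\beta_0)\xrightarrow{d}N(0,I_m).\tag{3}$$

For fixed $\lambda_0$, the vector $\zeta$ and the matrix $M_n/n$ are those of Kukush and Chernova (2017). The covariance printed there has an extra factor 4, which our proof does not produce. For $U=0$ we have $\Sigma_n=M_n$, so (3) agrees with Andersen and Gill (1982).

The lower bounds need one more condition.

- **(v)** There are $v\in\mathbb R^m$ and $w_0>0$ such that $v^Tz_n\ge w_0$ on $[0,\tau]$ for all large $n$.

For bounded sequences $\lambda_0$, condition (v) holds whenever a component of $X$ is nonnegative, such as a dose or a treatment indicator. It also holds if $\max\lambda_0\to0$ and $\mathsf EXe^{\beta_0^TX}\ne0$.

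Below, $\|\cdot\|$ is the supremum norm for functions, and "w.h.p." means "with probability tending to one". Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$.

**Theorem 3.** *Assume (i)–(iv) and $\sup_n\|\lambda_0\|<\infty$.*

*(a) If $d_n=o(k_n)$, then $\hat\beta-\beta_0=O_P(k_n^{-1/2}+d_n/k_n)$. If $d_n=o(\sqrt{k_n})$, then $\hat\beta$ obeys the normal approximation.*

*(b) Assume also (v). Then $\hat\beta$ is consistent only if $d_n=o(k_n)$, and it obeys the normal approximation only if $d_n=o(\sqrt{k_n})$. If $\sqrt{k_n}\ll d_n\ll k_n$, then both $k_n\|\hat\beta-\beta_0\|/d_n$ and its reciprocal are $O_P(1)$.*

**Proof.** Write $\theta=\hat\beta-\beta_0$, $u=\hat\lambda-\lambda_0$ and $\hat S=S_n(\cdot,\hat\beta)$. Parts 1 and 2 do not use the boundedness of $\lambda_0$.

**1. Empirical bounds.** Let $\mathcal B$ be the smallest centered ball containing $\Theta_\beta$. On $\mathcal B$, the function $r(w,\cdot)$ and its first three derivatives are bounded by $\Phi(w)=\mathrm{const}\cdot e^{D\|w\|}$, and $\mathsf E\Phi^2(W)<\infty$.

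We use Theorem 2.14.1 of van der Vaart and Wellner (1996). For a class with envelope $F$ and finite uniform entropy integral, it bounds the second moment of the supremum of the centered sums by $\mathrm{const}\cdot n\mathsf EF^2$. The constant depends only on that integral. It applies to indicators of intervals, to families that are Lipschitz in $\beta$, and to their products.

For an interval $J$, let $Z_J$ be the supremum of $|\tilde N(I)|$ over intervals $I\subset J$. Let
$$\mathcal E(t)=n\max_{j\le2}\sup_{\beta\in\mathcal B}\|\nabla^j(S_n-S)(t,\beta)\|.$$
Then
$$\mathsf EZ_J^2\lesssim\mu(J),\qquad\|\mathcal E\|=O_P(\sqrt n),\qquad\mathsf E\mathcal E^2(t)\lesssim n\,\mathsf E[I(Y\ge t)\Phi^2(W)].\tag{4}$$
Integration by parts gives
$$\Big|\int_Jf\,d\tilde N\Big|\le Z_J\Big(\inf_J|f|+\int_J|f'|\,dt\Big).\tag{5}$$

Split a fixed bounded interval into $p$ equal pieces. By (4), $\mathsf E\sum Z_J\lesssim\sqrt{np}$. Apply (5) to each piece, and let $n\to\infty$ and then $p\to\infty$. For random functions $f_n$ on that interval we obtain
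$$\operatorname{Lip}f_n=O_P(1),\quad\|f_n\|=o_P(1)\quad\Longrightarrow\quad\int f_n\,d\tilde N=o_P(\sqrt n).\tag{6}$$

**2. Conditions for a maximum.** The function $\hat\lambda$ is positive at the failure times. Put
$$\Gamma(\varphi)=\int\frac{\varphi}{\hat\lambda}\,dN-n\int\varphi\hat S\,dt,\qquad H=\Gamma(\hat\lambda)=\sum_i\Delta_i-n\int\hat\lambda\hat S\,dt.$$
Thus $H$ is the observed number of failures minus the fitted one.

Differentiating $Q_n$ along the segment from $\hat\lambda$ to $\varphi\in K_\lambda$ gives $\Gamma(\varphi)\le H$. Taking $\varphi=0$, and rescaling a general $\varphi$, we get
$$H\ge0,\qquad\Gamma(\varphi)\le H\operatorname{Lip}\varphi/L\quad\text{for Lipschitz }\varphi\ge0.\tag{7}$$
The choices $\varphi=\lambda_0$ and $\varphi=A\hat\lambda+\psi$, with $A>0$, yield
$$\epsilon H/L\le\Gamma(u),\qquad\Gamma(\psi)\le AH\quad\text{if }\psi\ge-A\hat\lambda\text{ and }\operatorname{Lip}\psi\le AL.\tag{8}$$

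If $\hat\beta$ is an interior point, then $\sum\Delta_iW_i=n\int\hat\lambda\nabla S_n(t,\hat\beta)\,dt$. With $F^y=\nabla S_n-yS_n$, this equation can be rearranged as
$$n\int\hat\lambda\,[F^y(t,\hat\beta)-F^y(t,\beta_0)]\,dt=\sum_i\zeta_i^y+\Gamma(y\hat\lambda)-n\int u\,F^y(t,\beta_0)\,dt.\tag{9}$$
For $y=z_n$ we write $F=F^y$ and $B=\Gamma(z_n\hat\lambda)$. Then $\mathsf EF(t,\beta_0)=0$ and $\mathsf E\nabla F(t,\beta_0)=V_nS_0$.

The conditional mean of $\zeta^y$ given $(X,Y,\Delta)$ is the integral of $X-y$ against the martingale of the failure process. Hence $\mathsf E\zeta^y=0$. For $y=z_n$ this integral has covariance $M_n/n$, so $\Sigma_n\ge M_n$.

**3. Consequences of boundedness.** By (iii), $S\asymp1$ on $[0,\tau]\times\mathcal B$, and so $k_n\asymp n\int\lambda_0$. The functions $z_n$, $q_\beta=S(\cdot,\beta)/S_0$ and $\log q_\beta$ are bounded and Lipschitz in $t$, uniformly in $n$ and $\beta$. Note that the censoring factor cancels in $q_\beta$.

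The matrix $\nabla^2\log b(s,\beta)$ is the covariance of $X$ under an equivalent law. Its eigenvalues are therefore $\asymp1$ on compact sets, and $M_n\asymp k_nI_m$. From $H\ge0$, (4) and the Lipschitz condition, w.h.p.
$$n\int\hat\lambda\,dt\lesssim k_n,\qquad\|\hat\lambda\|\lesssim\sqrt{k_n/n}\le1.\tag{10}$$
Applying (8) to the coordinates of $\pm z_n\hat\lambda$ gives $\|B\|\lesssim H$ w.h.p.

Furthermore,
$$\|\zeta\|\lesssim\Delta(1+\|W\|)+(k_n/n)\Phi(W),\qquad\mathsf P(\Delta=1\mid X,U)\lesssim(k_n/n)e^{\beta_0^TX}.$$
These bounds give $\Sigma_n\lesssim k_nI_m$ and, by dominated convergence, the Lindeberg condition. Thus
$$\Sigma_n\asymp k_nI_m,\qquad\Sigma_n^{-1/2}\sum_i\zeta_i\xrightarrow{d}N(0,I_m).\tag{11}$$

**4. Blocks.** Fix $\delta\in(0,1/2)$ with $L\delta^3\le1/2$. Divide $[0,\tau]$ from left to right into blocks. The block starting at $t$ has level and length
$$\rho=\max\{\lambda_0(t),\delta^{-3}n^{-1/2}\},\qquad h=\delta(\rho/n)^{1/3}.$$
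The last block may be incomplete. Call a block *dense* if $\rho=\lambda_0(t)$, and *sparse* otherwise. With $\kappa=n\rho h$ we have
$$\kappa\ge\delta^{-3},\qquad h/\rho=\delta^{3/2}\kappa^{-1/2}\le\delta^3,\qquad nh^2=\delta^{3/2}\kappa^{1/2}\ge1.\tag{12}$$
Hence $\rho/2\le\lambda_0\le3\rho/2$ on a dense block, and $\lambda_0\le2\delta^{-3}n^{-1/2}$ on a sparse one.

Let $\mathcal A$ be the union of the sparse blocks, and $p$ the number of complete dense blocks. Each of the latter contributes an amount of order $\delta$ to (2). So, with constants depending on $\delta$,
$$\mu(\mathcal A)+p\lesssim d_n\lesssim\mu(\mathcal A)+p+1.\tag{13}$$

We claim that there are random variables $\Xi=O_P(d_n+1)$ such that
$$\Big|\int f\,d\tilde N\Big|\le\Xi+\Big(\Xi\int f^2d\mu\Big)^{1/2}\tag{14}$$
for all $f$ with $|f|\le1$ that are locally Lipschitz on $\{\lambda_0>0\}$ and satisfy $|f'|\le1/\lambda_0$ there.

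Indeed, the sparse blocks contribute at most $(N+\mu)(\mathcal A)$. On a dense block $J$,
$$\int_J|f'|\,dt\le2h/\rho\lesssim\mu(J)^{-1/2},\qquad\inf_Jf^2\le\mu(J)^{-1}\int_Jf^2d\mu.$$
Put $\xi_J=Z_J\mu(J)^{-1/2}$. By (5) and the Cauchy–Schwarz inequality, (14) holds with
$$\Xi=(N+\mu)(\mathcal A)+\mathrm{const}\sum_{J\text{ dense}}(\xi_J+\xi_J^2).$$
By (4) and (13), $\mathsf E\Xi\lesssim d_n+1$.

**5. Consistency when $d_n=o(k_n)$.** Let
$$\Pi(\beta)=(\beta-\beta_0)^T\sum_i\Delta_iW_i-\int\log q_\beta\,dN.$$
We have $\sum\Delta_iW_i=\int z_n\,d\mu+O_P(\sqrt{k_n})$. Using (5) and the strong convexity of $\log b(s,\cdot)$, we find $c>0$ such that, uniformly in $\beta$,
$$\Pi(\beta)\le-ck_n\|\beta-\beta_0\|^2+O_P(\sqrt{k_n}).\tag{15}$$

Fix $\eta\in(0,1/2)$. Put $\lambda_1=(1-\eta)\lambda_0+\eta\hat\lambda\in K_\lambda$ and $f_1=q_{\hat\beta}\hat\lambda/\lambda_1$, with $0/0=0$. Both $f_1$ and $\lambda_0|f_1'|$ are bounded by a constant depending on $\eta$. So (14) gives $\int f_1\,d\tilde N=o_P(k_n)$. Also,
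$$\int f_1\,d\mu\le(1+2\eta)\,n\int\hat\lambda S(t,\hat\beta)\,dt.$$
By $\log f_1\le f_1-1$, (4) and (10),
$$\begin{aligned}0&\le n[Q_n(\hat\lambda,\hat\beta)-Q_n(\lambda_1,\beta_0)]\\&\le\Pi(\hat\beta)+\int f_1\,d\mu-k_n-n\int\hat\lambda S(t,\hat\beta)\,dt+n\int\lambda_1S_0\,dt+o_P(k_n)\\&\le-ck_n\|\theta\|^2+c'\eta k_n+o_P(k_n),\end{aligned}$$
where $c'$ does not depend on $\eta$. Hence $\theta=o_P(1)$.

**6. Proof of (a).** Put $f=u/(\hat\lambda+\lambda_0)$, with $0/0=0$. Then $|f|\le1$ and $|f'|\le2L/\lambda_0$. Moreover, $u/\hat\lambda\le2f$ at the failure times, and $2f\lambda_0-u=-f^2(\hat\lambda+\lambda_0)$. Therefore, for every function $0\le\omega\le1$,
$$\Gamma(\omega u)\le2\int\omega f\,d\tilde N-n\int\omega f^2(\hat\lambda+\lambda_0)S_0\,dt+n\|\hat S-S_0\|\int|u|\,dt.\tag{16}$$

Let $\chi^2=n\int f^2(\hat\lambda+\lambda_0)S_0\,dt$. Then $\int f^2d\mu\le\chi^2$, and (10) gives $n\int|u|\lesssim\chi\sqrt{k_n}$ w.h.p. Also $\|\hat S-S_0\|=O_P(n^{-1/2}+\|\theta\|)$. Take $\omega=1$ in (16), and use (8) and (14). Absorbing the terms linear in $\chi$, we get
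$$H+\chi^2=O_P(d_n+1+k_n\|\theta\|^2).\tag{17}$$

Suppose only that $\hat\beta$ is consistent. By (4) and (10), identity (9) becomes
$$\Big(n\int\hat\lambda V_nS_0\,dt+o_P(k_n)\Big)\theta=\sum_i\zeta_i+B+O_P\Big(\sqrt n\int|u|\,dt\Big).\tag{18}$$
The matrix on the left is $O_P(k_n)$, and the last term is $O_P(\sqrt{k_n})$.

If $d_n=o(k_n)$, then part 5 and (17) give $n\int|u|=o_P(k_n)$. In this case
$$(M_n+o_P(k_n))\,\theta=\sum_i\zeta_i+B+o_P(\sqrt{k_n}).\tag{19}$$
Bound $B$ by (17). The term $k_n\|\theta\|^2$ is absorbed by the left side of (19), and we obtain the stated rate. Then (17) gives $B=O_P(d_n+1)$, and (3) follows from (11) when $d_n=o(\sqrt{k_n})$.

**7. Lower bound for $H$.** We prove that
$$d_n\to\infty\quad\Longrightarrow\quad d_n/H=O_P(1).\tag{20}$$
Take $\delta$ small. In this part the constants do not depend on $\delta$. We work on the event $\|\mathcal E\|\le n^{3/5}$, which holds w.h.p. On it $\hat S\asymp1$.

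For an interval $I$, let $\varphi_I(t)=L\operatorname{dist}(t,\mathbb R\setminus I)$. Then $n\int\varphi_I\hat S\,dt\asymp n|I|^2$. Consider a sum of functions $\pm\varphi_I$ over nonoverlapping intervals, with a minus sign allowed only if $\varphi_I\le\hat\lambda$. By (8) with $A=1$, the value of $\Gamma$ on such a sum is at most $H$. We construct many terms with a large value of $\Gamma$.

*Sparse blocks.* Put $\ell=\delta^4n^{-1/2}$. Call a failure time $t$ *isolated* if its distance from $0$, from $\tau$ and from all other failure times exceeds $2\ell$. There are two cases for an isolated $t$.

- If $\hat\lambda(t)<2L\ell$, take $I=[t-\ell,t+\ell]$. Then $\Gamma(\varphi_I)\ge1/2-O(\delta^8)\ge1/4$.
- Otherwise take $I=[t,t+\ell]$. Then $\varphi_I\le\hat\lambda$, and $\varphi_I$ vanishes at every failure time. So $\Gamma(-\varphi_I)\gtrsim\delta^8$.

Thus $H$ is at least a constant times $\delta^8$ times the number of isolated failures.

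For $t\in\mathcal A$ we have $\mu([t-2\ell,t+2\ell])\lesssim\delta$. So the expected number of nonisolated failures in $\mathcal A$ is $O(\delta\mu(\mathcal A)+\delta)$. If $\mu(\mathcal A)\to\infty$, the Chebyshev and Markov inequalities give $H\gtrsim\delta^8\mu(\mathcal A)$ with probability at least $1-O(\delta)-o(1)$.

*Dense blocks.* Let $\varphi_1,\varphi_2$ be the functions $\varphi_I$ for the two halves of a complete dense block $J$. Put
$$A_j=\int\varphi_j\,dN,\qquad a_j=\int\varphi_j\,d\mu\asymp n\rho h^2,\qquad\hat a_j=n\int\varphi_j\hat S\,dt\asymp nh^2.$$
The variable $\xi=\sqrt\kappa\,(A_1/a_1-A_2/a_2)$ is a sum of independent centered terms of size $O(\kappa^{-1/2})$, and its variance is $\asymp1$. Also $\operatorname{Var}(A_j/a_j)\lesssim1/\kappa$.

Call $J$ *good* if $|\xi|\ge\delta$ and both ratios $A_j/a_j$ lie in $[1/2,3/2]$. By the Berry–Esseen and Chebyshev inequalities and (12), $J$ is good with probability $1-O(\delta)$. Hence at least $p/2$ blocks are good with probability $1-O(\delta)$.

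Let $J$ be good, and put $x=\max_J\hat\lambda$. For a small constant $c_0$, the inequality $x\le c_0\rho$ implies
$$\Gamma(\varphi_1)\ge A_1/x-\hat a_1\ge\hat a_1\gtrsim1.$$

Suppose instead that $x>c_0\rho$. Then $\hat\lambda=x(1+O(h/\rho))$ on $J$. In particular $\varphi_j\le\hat\lambda$, so both signs are allowed.

The ratio $\hat S/(\lambda_0S_0)$ is also constant on $J$ up to a factor $1+O(h/\rho)$. Indeed, $\lambda_0=\rho(1+O(h/\rho))$ and $\hat S/S_0=q_{\hat\beta}+O(n^{-2/5})$. The function $q_{\hat\beta}$ is Lipschitz, and $h+n^{-2/5}\lesssim h/\rho$ for large $n$ because $\rho\lesssim1$. Consequently, with the same $\gamma>0$ for $j=1,2$,
$$1+\frac{\Gamma(\varphi_j)}{\hat a_j}=\gamma\,\frac{A_j}{a_j}\,\big(1+O(\delta^{3/2}\kappa^{-1/2})\big).$$
The logarithms of the two ratios $A_j/a_j$ differ by at least $\frac23\delta\kappa^{-1/2}$. For small $\delta$, one of the two indices therefore satisfies
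$$\big|\log(1+\Gamma(\varphi_j)/\hat a_j)\big|\ge\tfrac14\delta\kappa^{-1/2}.$$
By (12), $|\Gamma(\varphi_j)|\gtrsim nh^2\delta\kappa^{-1/2}=\delta^{5/2}$.

Summing over good blocks gives $H\gtrsim\delta^{5/2}p$ with probability at least $1-O(\delta)-o(1)$. By (13), the larger of $\mu(\mathcal A)$ and $p$ is of order $d_n$ for fixed $\delta$. Since $\delta$ can be arbitrarily small, (20) follows.

**8. The sign of $B$.** Assume (v), and scale $v$ so that $w=v^Tz_n$ takes values in $[w_0,1]$. We prove that
$$v^TB\ge w_0H/2-o_P(\sqrt{k_n}).\tag{21}$$
Passing to subsequences, it suffices to consider two cases.

Let $k_n/n\to0$. By (10), the nonnegative function $(1-w)\hat\lambda$ has Lipschitz constant at most $(1-w_0)L+o_P(1)$. Then (7) gives $H-v^TB\le(1-w_0+o_P(1))H$, which proves (21).

Let $k_n\asymp n$. We always have $d_n\le\tau\sqrt n$, so part 6 gives $\theta=O_P(n^{-1/2})$ and $\int|u|=o_P(1)$. Since $u$ is Lipschitz, $\|u\|=o_P(1)$. For $\eta>0$ and $\alpha\in(0,1/2)$ put
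$$\omega=\min\{1,(\lambda_0/\eta-1)_+\},\qquad\varphi=(1-\alpha w-\omega/2)\hat\lambda+\omega\lambda_0/2\ge0.$$
Almost everywhere,
$$|\varphi'|\le L-\alpha w_0L-\epsilon\omega/2+\alpha|w'|\hat\lambda+L\|u\|/\eta.$$
Choose $\eta$ so that, w.h.p., $|w'|\hat\lambda\le w_0L/4$ on $\{\lambda_0\le2\eta\}$. Outside this set $\omega=1$, and we choose $\alpha$ so that $\alpha|w'|\hat\lambda\le\epsilon/2$ w.h.p. Then $\operatorname{Lip}\varphi\le L(1-\alpha w_0/2)$ w.h.p.

Since $\varphi=\hat\lambda-\alpha w\hat\lambda-\omega u/2$, inequality (7) gives
$$v^TB\ge w_0H/2-\Gamma(\omega u)/(2\alpha).$$
The function $\omega f$ has a bounded Lipschitz constant, and $\|\omega f\|\le\|u\|/\eta$. By (16) and (6), $\Gamma(\omega u)\le o_P(\sqrt n)$. This proves (21).

**9. Proof of (b).** If $\hat\beta$ is consistent, then (18) gives $B=o_P(k_n)$, and (21) gives $H=o_P(k_n)$. By (20), no subsequence can have $d_n\gtrsim k_n$.

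Now let $\hat\beta$ obey (3). Then $\theta=O_P(k_n^{-1/2})$, so $d_n=o(k_n)$ and (19) applies. Put $\sigma_n^2=v^T\Sigma_nv\asymp k_n$ and
$$G_n=\sigma_n^{-1}v^T\sum_i\zeta_i,\qquad G_n'=\sigma_n^{-1}v^TM_n\theta.$$
Both variables converge in law to $N(0,1)$. By (19) and (21),
$$G_n'-G_n\ge\frac{w_0H}{2\sigma_n}-o_P(1).$$
The bounded variable $\arctan G_n'-\arctan G_n$ has mean tending to zero, and its negative part is $o_P(1)$. So it tends to zero in probability. By tightness $G_n'-G_n=o_P(1)$, and hence $H=o_P(\sqrt{k_n})$. Now (20) gives $d_n=o(\sqrt{k_n})$.

Finally, if $\sqrt{k_n}\ll d_n\ll k_n$, then (19)–(21) give $d_n=O_P(k_n\|\theta\|+\sqrt{k_n})$. Together with (a), this proves the last assertion. ∎

Some condition like (v) is needed. If $\beta_0=0$ and $\mathsf EX=0$, then $B=0$, and (19) gives (3) as soon as $d_n=o(k_n)$.

The next consequence shows exactly how far the positivity of $\lambda_0$ can be relaxed.

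**Corollary 4.** *Assume (i)–(iii). Let $\lambda_*\ge0$ be a fixed function, not identically zero, with $\operatorname{Lip}\lambda_*\le L-\epsilon$.*

*(a) For $\lambda_0=\lambda_*$, the estimator $\hat\beta$ obeys the normal approximation, whatever the zeros of $\lambda_*$.*

*(b) Let a component of $X$ be nonnegative. Then $\hat\beta$ obeys the normal approximation for every sequence $\lambda_0$ that satisfies (iv) and tends uniformly to $\lambda_*$ if and only if the set $\{\lambda_*=0\}$ has Lebesgue measure zero.*

**Proof.** Here $k_n\asymp n$, and $d_n/\sqrt n=\int\min\{x,x^{-1/3}\}\,dt$ with $x=\sqrt n\lambda_0(t)$. The integrand is at most 1. It tends to zero where $\lambda_*>0$, and in case (a) it vanishes elsewhere. For $\lambda_0=\lambda_*+n^{-1/2}$ it equals 1 on $\{\lambda_*=0\}$. Apply dominated convergence and Theorem 3. ∎

We now show that the loss in Theorem 3(b) is avoidable. Let $\tilde\beta$ maximize over $\Theta_\beta$ the corrected partial log-likelihood
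$$\sum_i\Delta_i\big[\beta^TW_i-\log S_n(Y_i,\beta)\big].$$
This is the type of estimator studied for a fixed hazard rate by Kong and Gu (1999).

**Theorem 5.** *Assume (i)–(iv) and $\sup_n\|\lambda_0\|<\infty$. Then $\tilde\beta$ obeys the normal approximation, with no condition on $d_n$. Its rate $k_n^{-1/2}$ is optimal: for fixed $x\ne0$, no estimator has error $o_P(k_n^{-1/2})$ under both $(\lambda_0,\beta_0)$ and $(\lambda_0,\beta_0+k_n^{-1/2}x)$.*

**Proof.** By (4), the criterion minus its value at $\beta_0$ equals $\Pi(\beta)+O_P(k_n/\sqrt n)$ uniformly in $\beta$. So (15) gives consistency. In any shrinking neighborhood of $\beta_0$, the Hessian is $-M_n+o_P(k_n)$. The gradient at $\beta_0$ is
$$\sum_i\zeta_i-\int\frac{F(t,\beta_0)}{S_0(t)}\,d\tilde N+O_P(1).$$
Write $F(\cdot,\beta_0)=n^{-1}\sum F_j$ and $\tilde N=\sum\tilde N_i$, where the summands are centered and each depends on one observation. The integral equals $n^{-1}\sum_{i,j}\int(F_j/S_0)\,d\tilde N_i$. These terms have bounded second moments, and for $i\ne j$ they have zero conditional mean given either observation. Hence the integral is $O_P(1)$, and (11) yields (3).

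Even if $X$ and $U$ are observed, the Kullback–Leibler divergence between the samples under $\beta_0$ and $\beta_0+a$, for small $a$, is
$$n\,\mathsf E\big[\Lambda_0(Y)e^{\beta_0^TX}(e^{a^TX}-1-a^TX)\big]\lesssim k_n\|a\|^2.$$
This is bounded for $a=k_n^{-1/2}x$. So no test separates the two hypotheses with both error probabilities tending to zero, which proves the last assertion. ∎

## 3. Estimation under a growing hazard rate

In this section we add the following condition.

- **(vi)** The covariate $X$ is bounded.

Let $T^*$ be exponential with rate $e^{\beta_0^TX}$ given $X$, and let $U$ be independent of $(T^*,X)$. For a bounded function $y$ on $[0,\infty)$ put
$$\zeta_*^y=W-y(T^*)-\int_0^{T^*}\big[\nabla r(W,\beta_0)-y(s)\,r(W,\beta_0)\big]\,ds.$$
With $M_*=\int_0^\infty V(s)b(s,\beta_0)\,ds$ and $\bar x=\mathsf EX$, define
$$\Omega_1=M_*^{-1}\operatorname{Cov}(\zeta_*^z)M_*^{-1},\qquad\Omega_0=(\operatorname{Cov}X)^{-1}\operatorname{Cov}(\zeta_*^{\bar x})(\operatorname{Cov}X)^{-1}.$$
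The nondegeneracy condition is

- **(vii)** $\Omega_0\ne\Omega_1$.

It holds for $U=0$ and $\beta_0\ne0$. Indeed, in that case $\Omega_1=M_*^{-1}$ and $\Omega_0=(\operatorname{Cov}X)^{-1}$. Since $z(T^*)=\mathsf E[X\mid T^*]$ and $V(T^*)=\operatorname{Cov}(X\mid T^*)$, we have $\operatorname{Cov}X-M_*=\operatorname{Cov}z(T^*)$. This matrix is nonzero because $\beta_0^Tz$ is strictly decreasing.

For the error $\sigma U$, both matrices are analytic in $\sigma$ on a neighborhood of $[0,1]$. So if $\beta_0\ne0$, condition (vii) holds for all but finitely many $\sigma\in[0,1]$.

**Theorem 6.** *Assume (i)–(iv) and (vi), and let $R=\lambda_0(0)\to\infty$. Then $\hat\beta-\beta_0=O_P(n^{-1/2})$. Moreover:*

*(a) If $R=o(n^{1/4})$, then $\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}N(0,\Omega_1)$, and $\hat\beta$ obeys the normal approximation.*

*(b) If $R/n^{1/4}\to\infty$, then $\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}N(0,\Omega_0)$.*

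*(c) Under (vii), $\hat\beta$ obeys the normal approximation only if $R=o(n^{1/4})$.*

**Proof.** We keep the notation of parts 1 and 2 above, and put $\nu_n=\sqrt n/R^2$.

**1. Change of time.** Regard $N$, $S_n$, $S$ and $\mathcal E$ as objects on the time scale $s=\Lambda_0(t)$, equal to zero beyond $\Lambda_0(\tau)$. Then $d\mu=nS_0\,ds$ and
$$S(s,\beta)=\mathsf P(\Lambda_0(C)\ge s)\,b(s,\beta),$$
where the first factor tends to 1 for each $s$.

By (vi), $V$ is bounded, and $z$ is bounded and Lipschitz. Also $\|\nabla^jS(s,\beta)\|\lesssim S_0(s)\lesssim e^{-cs}$ for $j\le3$. From (4), with a smaller $c>0$,
$$\mathsf E\mathcal E(s)+\mathsf E|\tilde N([s,\infty))|\lesssim\sqrt n\,e^{-cs}.\tag{22}$$

Couple the observations so that $\Lambda_0(Y)=\min\{T^*,\Lambda_0(C)\}$. By dominated convergence, $\zeta\to\zeta_*^z$ and $\zeta^{\bar x}\to\zeta_*^{\bar x}$ in $L^2$. Hence the corresponding sums are asymptotically normal. Also $M_n/n\to M_*$ and $\Sigma_n/n\to\operatorname{Cov}\zeta_*^z\ge M_*>0$. So for $\hat\beta$, relation (3) is equivalent to $\sqrt n\,\theta\xrightarrow{d}N(0,\Omega_1)$.

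**2. Consistency.** Let $a=\max(\hat\lambda/\lambda_0)$. By the Lipschitz condition, the oscillation of $\hat\lambda/\lambda_0$ is $O((1+a)/R)$. By (22), $\int S_n(s,\beta)\,ds\to\mathsf Ee^{(\beta-\beta_0)^TX}$ in probability, uniformly in $\beta$. Since $H\ge0$, it follows that $a=O_P(1)$.

Comparing $Q_n$ at the estimator and at the truth gives
$$0\le\Big(\frac1n\sum\Delta_i\Big)\log a+\theta^T\bar x-a\,\mathsf Ee^{\theta^TX}+1+o_P(1),$$
where the expectation is over $X$ only. Here $n^{-1}\sum\Delta_i\to1$, so $\log a=O_P(1)$. With $a_1=a\,\mathsf Ee^{\theta^TX}$ we get
$$(a_1-1-\log a_1)+\big(\log\mathsf Ee^{\theta^TX}-\theta^T\bar x\big)\le o_P(1).$$
Both terms are nonnegative, and they vanish only at $a_1=1$ and $\theta=0$ respectively. Hence $\theta\to0$ and $a\to1$ in probability.

Put $g=\hat\lambda/\lambda_0-1$, viewed as a function of $s$ and continued as a constant beyond $\Lambda_0(\tau)$. Then $\|g\|=o_P(1)$. Since $dg/ds=(\hat\lambda'-(1+g)\lambda_0')/\lambda_0^2$, we have w.h.p.
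$$\operatorname{Lip}g\le3L/R^2.\tag{23}$$

**3. A preliminary rate.** Put $\varrho^2=n\int g^2S_0\,ds+n\|\theta\|^2$. W.h.p. $\nabla Q_n(\hat\lambda,\hat\beta)=0$. Adding $n\theta^T\nabla Q_n(\hat\lambda,\hat\beta)$ to the right side of the first inequality in (8), we get
$$\frac{\epsilon H}L\le\int\frac g{1+g}\,dN+\theta^T\sum_i\Delta_iW_i-n\int\big[gS_n+(1+g)\theta^T\nabla S_n\big](s,\hat\beta)\,ds.$$
Replace $N$, $\sum\Delta_iW_i$ and $S_n$ by their means $\mu$, $n\int zS_0\,ds$ and $S$. By Taylor's formula, the right side becomes
$$-n\int\big[(g+\theta^Tz)^2+\theta^TV\theta\big]S_0\,ds+o_P(1)\,\varrho^2.$$
This is at most $-c\varrho^2$ w.h.p., because $z$ is bounded and $M_*>0$. The replacement changes the right side by at most $E+O_P(\varrho)$, where
$$E=\Big|\int\frac g{1+g}\,d\tilde N\Big|+\int|g|\,\mathcal E\,ds.$$
Therefore
$$H+\varrho^2=O_P(\varrho+E).\tag{24}$$

Since $S_0\gtrsim1$ on $[0,1]$, relation (23) gives $\sqrt n\,|g(s)|\lesssim(\varrho+\nu_n)(1+s)$ w.h.p. Integration by parts and (22) give $E=O_P(\varrho+\nu_n)$. Hence
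$$H+\varrho^2=O_P(1+\nu_n).\tag{25}$$

**4. The case $\nu_n\to\infty$.** By (25), $\varrho=o_P(\nu_n)$, that is, $\int(R^2g)^2S_0\,ds=o_P(1)$. By (23), $R^2g$ has a bounded Lipschitz constant. So $R^2g\to0$ in probability, uniformly on compact sets.

Split both integrals in $R^2E$ at $s=A$. The parts over $[0,A]$ are $o_P(\sqrt n)$ by (6) and (22). After integration by parts, the remaining parts are w.h.p. at most
$$o_P(\sqrt n)+\mathrm{const}\int_A^\infty(1+s)\big(\mathcal E(s)+|\tilde N([s,\infty))|\big)\,ds.$$
By (22), the mean of the last integral, divided by $\sqrt n$, tends to zero as $A\to\infty$, uniformly in $n$. Thus $E=o_P(\nu_n)$, and (24) gives $H=o_P(\nu_n)$.

On the original time scale, $z_n\hat\lambda$ has Lipschitz constant $O(R^2)$ w.h.p. So (8) gives $\|B\|\lesssim R^2H=o_P(\sqrt n)$.

Take $y=z_n$ in (9). The left side is $n(M_*+o_P(1))\theta$. The last term is bounded by a constant times $\|g\|\int\mathcal E\,ds=o_P(\sqrt n)$. Hence
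$$\sqrt n\,\theta=M_*^{-1}n^{-1/2}\sum_i\zeta_i+o_P(1),$$
which proves (a).

**5. The case of bounded $\nu_n$.** By (25) and (23), the variables $H$, $\sqrt n\,\theta$ and $\sqrt n\,g(0)$ are $O_P(1)$.

Take $y\equiv\bar x$ in (9). The left side is $n(\operatorname{Cov}X+o_P(1))\theta$, and $\Gamma(y\hat\lambda)=\bar xH=O_P(1)$. By (22),
$$n\int u\,F^y(t,\beta_0)\,dt=n\int g\,(z-\bar x)S_0\,ds+o_P(\sqrt n).$$
We have $\int(z-\bar x)S_0\,ds\to\int_0^\infty(z-\bar x)b(s,\beta_0)\,ds=0$. So $g$ may be replaced by $g-g(0)$ on the right. Then (23) gives, with a nonrandom constant $c_1$,
$$\Big\|\sqrt n\,\theta-(\operatorname{Cov}X)^{-1}n^{-1/2}\sum_i\zeta_i^{\bar x}\Big\|\le c_1\nu_n+o_P(1).\tag{26}$$
If $\nu_n\to0$, this proves (b).

Suppose that (3) holds and $\nu_n$ is bounded along a subsequence. By (26) and tightness, the laws $N(0,\Omega_1)$ and $N(0,\Omega_0)$ admit a coupling at bounded distance. Comparing the tails of each linear functional gives $\Omega_0=\Omega_1$. This proves (c).

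Every subsequence has a further subsequence covered by part 4 or part 5. So $\sqrt n\,\theta=O_P(1)$ in all cases. ∎

The two theorems combine into a criterion with no restriction on the size of $\lambda_0$.

**Corollary 7.** *Assume (i)–(iv), (vi) and (vii), and let a component of $X$ be nonnegative. Then:*

*(a) $\hat\beta$ is consistent if and only if $d_n=o(k_n)$.*

*(b) $\hat\beta$ obeys the normal approximation if and only if $d_n=o(\sqrt{k_n})$ and $\|\lambda_0\|=o(n^{1/4})$.*

*(c) Let $\underline\lambda_n\le1\le\overline\lambda_n$ and $n\underline\lambda_n\to\infty$. Consider all sequences satisfying (iv) and $\underline\lambda_n\le\lambda_0\le\overline\lambda_n$. Consistency holds for all of them if and only if $n^{1/2}\underline\lambda_n\to\infty$. The normal approximation holds for all of them if and only if*
$$n^{1/5}\underline\lambda_n\to\infty\qquad\text{and}\qquad n^{-1/4}\overline\lambda_n\to0.$$

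*Condition (vii) is used only for the necessity of the upper threshold $n^{1/4}$.*

**Proof.** Passing to subsequences, we may assume that $\|\lambda_0\|$ is bounded or tends to infinity. In the first case apply Theorem 3. In the second, $k_n\sim n$, $d_n=O(n^{1/3})$ and $\|\lambda_0\|\sim R$, so Theorem 6 applies. This proves (a) and (b).

For sufficiency in (c), use $d_n\le\tau(n/\underline\lambda_n)^{1/3}$ and $k_n\gtrsim n\underline\lambda_n$. For necessity, take the constant hazard rates $\underline\lambda_n$ and $\overline\lambda_n$. If $\lambda_0\equiv\rho\le1$, then $k_n\asymp n\rho$ and
$$\frac{d_n}{k_n}\asymp\min\{1,(n\rho^2)^{-2/3}\},\qquad\frac{d_n}{\sqrt{k_n}}\asymp\min\{(n\rho)^{1/2},(n\rho^5)^{-1/6}\}.$$
These relations and (a), (b) give the stated thresholds. Together with Theorem 3(b), they also give the table in Section 1. ∎

## 4. Conclusion

Under conditions (i)–(iii), and with slack in the Lipschitz bound, the simultaneous estimator of $\beta_0$ is asymptotically normal at every fixed nonzero hazard rate. Neither positivity nor a second stage is needed for this.

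The conclusion is not uniform over the unbounded parameter set. Under the assumptions of Corollary 7, it extends exactly to the sequences with $d_n=o(\sqrt{k_n})$ and $\|\lambda_0\|=o(n^{1/4})$. For a constant hazard rate, the estimator needs an expected number of failures of larger order than $n^{1/2}$ to be consistent, and of larger order than $n^{4/5}$ to obey the normal approximation. For bounded hazard rates, the corrected partial likelihood needs only $k_n\to\infty$.

We have not identified the limit laws at the critical orders $n^{-1/5}$ and $n^{1/4}$. Censors without an atom at $\tau$, and hazard rates that attain the Lipschitz bound $L$, are also not covered.
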